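\documentclass[11pt,a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{remark}
\newtheorem*{discussion}{Discussion}
\numberwithin{equation}{section}

\newcommand*{\E}{\mathbb E}
\newcommand*{\R}{\mathbb R}
\newcommand*{\N}{\mathbb N}
\newcommand*{\cA}{\mathcal A}
\newcommand*{\cC}{\mathcal C}
\newcommand*{\cE}{\mathcal E}
\newcommand*{\cL}{\mathcal L}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[A short proof for truncated control variates]
{A short proof of the variance bounds for truncated control variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Belomestny, H\"afner and Urusov proved that their truncated control
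variates leave a variance $O(\Delta)$ for the weak Euler scheme and
$O(\Delta^2)$ for the simplified second order weak Taylor scheme, where
$\Delta$ is the time step. The functional and the coefficients must have
a few bounded derivatives. The diffusion coefficient, and for the second
scheme also the drift, must be bounded. We give a short self-contained
proof under the same assumptions. It uses the homogeneity of the chain
rule twice: to control all derivatives of the discrete flow by one
inequality, and to bound all coefficients of the control variate by one
Taylor expansion in a scalar variable. Under additional smoothness, the
same proof gives the decay of the higher coefficients that those authors
conjectured.
\end{abstract}

\maketitle

\section*{Introduction}

Fix $T>0$ and let $(X_t)_{t\in[0,T]}$ solve the It\^o equation
\begin{equation}\label{eq:sde}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\R^d,
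\end{equation}
where $W$ is a Brownian motion in $\R^m$ and $\mu,\sigma$ are Lipschitz.
The quantity of interest is $\E f(X_T)$ for a given $f\colon\R^d\to\R$.
A Monte Carlo method replaces $X_T$ by the terminal value $X_{\Delta,T}$
of a scheme with step $\Delta$ and averages independent copies of
$f(X_{\Delta,T})-M$. Here $M$ is a centred random variable, the control
variate, chosen to make $\Var[f(X_{\Delta,T})-M]$ small.

For diffusions this technique goes back to Newton~\cite{Newton}; see
also Milstein and Tretyakov~\cite{MT}. For weak schemes, whose noise
takes finitely many values, Belomestny et al.~\cite{BHNU} found an
orthogonal expansion that makes the variance zero. Its number of terms
per time step grows at least exponentially in~$m$. The main result of
Belomestny, H\"afner and Urusov \cite[Theorems~3.4 and~3.8]{BHU} is that,
under smoothness and boundedness conditions on $f,\mu,\sigma$, most terms
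can be dropped. Keeping $m$ terms per step leaves a variance $O(\Delta)$
for the weak Euler scheme, and keeping $m(m+1)$ terms leaves a variance
$O(\Delta^2)$ for the second order scheme.

Most of the proof in~\cite{BHU} is spent on a smoothness theorem, which
bounds three derivatives of the conditional expectations of
$f(X_{\Delta,T})$ uniformly in~$\Delta$. It is obtained from seven
recursions: for the moments of orders $2,4,6,8$ of the first derivatives
of the discrete flow, of orders $2,4$ of the second derivatives, and of
order $2$ of the third derivatives. The coefficients of the control
variate are then estimated by multivariate Taylor expansions, one for
each scheme and each order. Uniform derivative bounds are known for other
schemes too. For instance, Hocquet and Vogler \cite[Section~3.1]{HV}
treat schemes of cubature type by estimating a linear variational
equation and then using induction on the order of the derivative.

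In this paper the seven recursions are replaced by a single one, and no
estimate is proved by induction on the order. We raise each derivative
of order $r$ of the flow to the power $p/r$, for a fixed $p$, and add the
results. By homogeneity of the chain rule, the mean of this sum grows by
at most a factor $1+C\Delta$ per step. The same homogeneity shows that
the Taylor expansion of one step in powers of $\sqrt\Delta$ is sorted by
degree in the noise, and this bounds all coefficients for both schemes
at once. The argument works for any number of derivatives, so it also
proves the estimates conjectured in \cite[Remarks~3.3 and~3.7(i)]{BHU}.

The idea of a single homogeneous functional of all the derivatives is
not ours. In continuous time it underlies the ``nonlinear estimates'' of
Antoniouk and Antoniouk~\cite{AA}. We use a discrete, coordinatewise
version, which needs only the moment conditions of~\cite{BHU}. Counting
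powers of $\sqrt\Delta$ is standard in the theory of weak
schemes~\cite{KP}. The orthogonal expansion is that of~\cite{BHNU}, and
we include its short proof.

Section~\ref{sec:smooth} states the smoothness theorem.
Section~\ref{sec:weak} puts the two schemes into a common form.
Section~\ref{sec:trunc} contains the main result, and
Section~\ref{sec:compl} recovers from it the complexity estimate
of~\cite{BHU}. Proofs are postponed to Section~\ref{sec:proofs}. The
only result quoted without proof is a regression bound from~\cite{GKKW},
which is needed for Section~\ref{sec:compl} alone.

\section{Smoothness theorem for general schemes}
\label{sec:smooth}

For $J\in\N$ put $\Delta:=T/J$. Let $\xi,\xi_1,\xi_2,\ldots$ be i.i.d.\
random vectors in $\R^{\tilde m}$, and let
$\Phi_\Delta\colon\R^d\times\R^{\tilde m}\to\R^d$ be a Borel function.
The discrete flow is given by
\[
G_{j,j}(x):=x,\qquad
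G_{l+1,j}(x):=\Phi_\Delta(G_{l,j}(x),\xi_{l+1}),\qquad 0\le j\le l<J,
\]
and the scheme is $X_{\Delta,j\Delta}:=G_{j,0}(x_0)$. The conditional
expectation of $f(X_{\Delta,T})$ given $X_{\Delta,j\Delta}=x$ is
\begin{equation}\label{eq:q}
q_j(x):=\E f(G_{J,j}(x)).
\end{equation}
It is understood that these expectations exist and are finite, which is
automatic when $\xi$ takes finitely many values.

Coordinates are written as superscripts, $e_k$ is the $k$-th unit
multi-index, and $D^\alpha$ denotes differentiation in~$x$. We write
$g\in C^K_*$ if $g$ has continuous bounded derivatives of orders
$1,\ldots,K$, and $g\in C^K_b$ if, in addition, $g$ itself is bounded.
The constants hidden in $\lesssim$ and $O(\cdot)$ never depend on $J$,
on time indices or on~$x$.

\begin{theorem}\label{th:smooth}
Let $K\in\N$ and $f\in C^K_*$, and let $\Phi_\Delta(\cdot,y)$ be of class
$C^K$ for every~$y$. Put $Z^k_\alpha(x):=D^\alpha\Phi^k_\Delta(x,\xi)$.
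Assume that for all integers $n\ge0$ and $n'\ge1$ there are positive
constants $A_n$ and $B_{n,n'}$ such that
\begin{equation}\label{eq:hyp}
\bigl|\E\bigl[Z^k_{e_k}(x)^n\bigr]\bigr|\le1+A_n\Delta,\qquad
\bigl|\E\bigl[Z^k_{e_k}(x)^n\,Z^k_\alpha(x)^{n'}\bigr]\bigr|
\le B_{n,n'}\Delta
\end{equation}
for all $J$, $x$, $k$ and all $\alpha\ne e_k$ with $1\le|\alpha|\le K$.
Then each $q_j$ is of class $C^K$, and $|D^\alpha q_j(x)|\lesssim1$ for
$1\le|\alpha|\le K$.
\end{theorem}

\begin{remark}
Conditions (1.5) and (1.6) of~\cite{BHU}, taken at $l=j$,
contain~\eqref{eq:hyp}. Hence Theorem~\ref{th:smooth} includes
\cite[Theorem~1.1]{BHU}, which concerns $K\le3$. As there, the diagonal
derivatives $Z^k_{e_k}$ need not be close to~$1$.
\end{remark}

\section{Representations for the two weak schemes}
\label{sec:weak}

Both schemes come from \cite[Sections~14.1 and~14.2]{KP} and have the
form
\begin{equation}\label{eq:form}
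\Phi_\Delta(x,y)=x+\Delta\,b_\Delta(x)+\sum_{r=1}^3\Delta^{r/2}c_r(x,y),
\qquad c_1(x,y)=\sum_{i=1}^m\sigma^{\cdot i}(x)\,y^i,
\end{equation}
where $\sigma^{\cdot i}$ is the $i$-th column of~$\sigma$. In both, the
coordinates of $\xi$ are independent.

\subsection{Weak Euler scheme}
Here $\tilde m=m$, each $\xi^i$ is uniform on $\{-1,1\}$,
$b_\Delta=\mu$ and $c_2=c_3=0$.

\subsection{Second order weak scheme}
Here $\tilde m=m+m(m-1)/2$. The coordinates $\xi^1,\ldots,\xi^m$ take the
values $-\sqrt3,0,\sqrt3$ with probabilities $\frac16,\frac23,\frac16$,
and the remaining ones are uniform on $\{-1,1\}$. Denote the last
$m(m-1)/2$ coordinates of $y$ also by $z^{il}$, $1\le i<l\le m$, and set
$z^{li}:=-z^{il}$ and $z^{ii}:=-1$. With
\[
\cL^0:=\sum_{k=1}^d\mu^k\partial_k
+\frac12\sum_{k,l=1}^d(\sigma\sigma^\top)^{kl}\partial_k\partial_l,
\qquad
\cL^i:=\sum_{k=1}^d\sigma^{ki}\partial_k,
\]
the scheme is given by $b_\Delta=\mu+\frac\Delta2\cL^0\mu$ and
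\[
c_2=\frac12\sum_{i,l=1}^m(\cL^i\sigma^{\cdot l})\,(y^iy^l+z^{il}),
\qquad
c_3=\frac12\sum_{i=1}^m(\cL^0\sigma^{\cdot i}+\cL^i\mu)\,y^i.
\]

\subsection{Orthogonal expansion}
For either scheme, define the \emph{weight} of a monomial
$y^\nu=\prod_i(y^i)^{\nu_i}$ as
\[
\|\nu\|:=\sum_{i\le m}\nu_i+2\sum_{i>m}\nu_i.
\]
A polynomial has weight at most $r$ if all its monomials do. The formulas
above show that
\begin{equation}\label{eq:graded}
c_r(x,\cdot)\text{ is a polynomial of weight at most }r.
\end{equation}
Let $\cA$ be the finite set of those $\nu\in\N_0^{\tilde m}$ for which
each $\nu_i$ is smaller than the number of values of~$\xi^i$. Using the
Hermite polynomials $H_0=1$, $H_1(u)=u$ and $H_2(u)=(u^2-1)/\sqrt2$, put
\[
H_\nu(y):=\prod_{i=1}^{\tilde m}H_{\nu_i}(y^i),\qquad
a_{j,\nu}(x):=\E\bigl[q_j(\Phi_\Delta(x,\xi))\,H_\nu(\xi)\bigr]
\]
for $\nu\in\cA$ and $1\le j\le J$. Equivalently,
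$a_{j,\nu}(x)=\E[f(X_{\Delta,T})H_\nu(\xi_j)\mid
X_{\Delta,(j-1)\Delta}=x]$. From now on $\nu$ always ranges over~$\cA$.
Part~(ii) below is \cite[Theorems~3.1 and~3.5]{BHNU} in the present
notation.

\begin{proposition}\label{prop:repr}
(i) The variables $H_\nu(\xi)$ form an orthonormal basis of the functions
of~$\xi$. Each $H_\nu(\xi)$ is orthogonal to all monomials in $\xi$ of
weight less than~$\|\nu\|$.

(ii) We have the expansion
\begin{equation}\label{eq:repr}
f(X_{\Delta,T})=\E f(X_{\Delta,T})
+\sum_{j=1}^J\sum_{\nu\ne0}a_{j,\nu}(X_{\Delta,(j-1)\Delta})\,H_\nu(\xi_j).
\end{equation}
\end{proposition}

Since $\xi_j$ is independent of the earlier steps, part~(i) shows that,
for any functions $g_{j,\nu}$, the variables
$g_{j,\nu}(X_{\Delta,(j-1)\Delta})H_\nu(\xi_j)$ with $\nu\ne0$ are centred
and pairwise orthogonal. Thus, writing
$\|g\|_j^2:=\E[g(X_{\Delta,(j-1)\Delta})^2]$, we have
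\begin{equation}\label{eq:pyth}
\Var\Bigl[\sum_{j=1}^J\sum_{\nu\ne0}
g_{j,\nu}(X_{\Delta,(j-1)\Delta})\,H_\nu(\xi_j)\Bigr]
=\sum_{j=1}^J\sum_{\nu\ne0}\|g_{j,\nu}\|_j^2.
\end{equation}

\section{Truncation of the control variates}
\label{sec:trunc}

For $K\in\N$, the truncated control variate keeps the terms of weight
less than~$K$:
\[
M^{<K}_{\Delta,T}:=\sum_{j=1}^J\sum_{0<\|\nu\|<K}
a_{j,\nu}(X_{\Delta,(j-1)\Delta})\,H_\nu(\xi_j).
\]

\begin{theorem}\label{th:main}
Let $K\in\N$ and $f\in C^K_*$. Consider either
\begin{itemize}
\item[(a)] the weak Euler scheme with $\mu\in C^K_*$ and
$\sigma\in C^K_b$, or
\item[(b)] the second order weak scheme with $\mu,\sigma\in C^{K+2}_b$.
\end{itemize}
Then
\begin{equation}\label{eq:coef}
\sup_{x\in\R^d}|a_{j,\nu}(x)|\lesssim\Delta^{\min\{\|\nu\|,K\}/2}
\qquad\text{for all $j$ and all }\nu\ne0,
\end{equation}
and
\begin{equation}\label{eq:var}
\Var\bigl[f(X_{\Delta,T})-M^{<K}_{\Delta,T}\bigr]\lesssim\Delta^{K-1}.
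\end{equation}
\end{theorem}

\begin{remark}
(i) In case~(a), the coefficient $a_{j,r,s}$ of~\cite{BHU} is
$a_{j,\nu}$ with $\nu$ the indicator of $\{s_1,\ldots,s_r\}$. Hence
$\|\nu\|=r$, and $M^{(1),trunc}_{\Delta,T}=M^{<2}_{\Delta,T}$. The choices
$K=1,2$ give \cite[Theorems~3.1(ii), 3.2 and~3.4]{BHU} with the same
hypotheses.

(ii) In case~(b), the notation of~\cite{BHU} translates as
$\|\nu\|/2=|U_2|+|\mathcal K_2|+|\mathcal K_1|/2$ and
$M^{(2),trunc}_{\Delta,T}=M^{<3}_{\Delta,T}$. The choices $K=1,2,3$ give
\cite[Theorems~3.5(ii), 3.6 and~3.8]{BHU}, again with the same
hypotheses.

(iii) If the hypotheses hold with $K\ge\|\nu\|$, then
$\sup_x|a_{j,\nu}(x)|\lesssim\Delta^{\|\nu\|/2}$. This is the estimate
conjectured in \cite[Remarks~3.3 and~3.7(i)]{BHU}.
\end{remark}

\begin{discussion}
The proof of \cite[Theorem~3.6]{BHU} expands $q_j$ in powers of the
spatial increment and discards the low order terms as orthogonal
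to~$H_\nu$. In general these terms only make a small contribution, which
need not vanish. For example, if $d=m=1$, the second order scheme has
$\E[\Phi_\Delta(x,\xi)H_2(\xi)]=\sigma(x)\sigma'(x)\Delta/\sqrt2$. The
statements of~\cite{BHU} are unaffected. In our expansion in powers of
$\sqrt\Delta$ the orthogonality is exact, so no such terms have to be
tracked.
\end{discussion}

\section{Complexity analysis}
\label{sec:compl}

We now take the second order scheme and estimate the coefficients of
$M^{<3}_{\Delta,T}$ by regression on a $Q$-dimensional function
space~$\Psi_Q$. Suppose that the following hold, with constants
independent of $J$, $j$ and~$Q$.
\begin{itemize}
\item[(C1)] $\sup_x|a_{j,\nu}(x)|\le A\Delta^{\min\{\|\nu\|,3\}/2}$ for
$\nu\ne0$.
\item[(C2)] $\Var[f(X_{\Delta,T})H_\nu(\xi_j)\mid
X_{\Delta,(j-1)\Delta}]\le\Sigma$ for $0<\|\nu\|<3$.
\item[(C3)] $\inf_{g\in\Psi_Q}\|g-a_{j,\nu}\|_j^2\lesssim Q^{-\kappa}$
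for $0<\|\nu\|<3$, where $\kappa>1$.
\item[(C4)] $|\E f(X_T)-\E f(X_{\Delta,T})|\lesssim\Delta^2$.
\end{itemize}
Conditions (C1)--(C3) correspond to (B1)--(B5) of~\cite{BHU}, and (C4) is
the bias bound used there; see \cite[Proposition~3.6]{BHNU} for
sufficient conditions. Under the hypotheses of Theorem~\ref{th:main}(b)
with $K=3$, condition (C1) is~\eqref{eq:coef}. If $f$ is bounded, (C2)
holds with $\Sigma=\sup f^2$, since $\E[H_\nu(\xi)^2]=1$.

From $N$ independent training paths, compute the least squares fit in
$\Psi_Q$ of $f(X_{\Delta,T})H_\nu(\xi_j)$ against
$X_{\Delta,(j-1)\Delta}$. Clip it at $\pm A\Delta^{\|\nu\|/2}$ and call
the result $\tilde a_{j,\nu}$. Let $\widetilde M$ be $M^{<3}_{\Delta,T}$
with $\tilde a_{j,\nu}$ in place of $a_{j,\nu}$, and let $\cE$ be the
average of $f(X_{\Delta,T})-\widetilde M$ over $N_0$ new independent
paths. Following~\cite{BHU}, we measure the cost by
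$\cC:=JQ\max\{NQ,N_0\}$. The next statement corresponds to
\cite[Theorems~5.3 and~5.4]{BHU}. As there, optimality refers to the
error bound~\eqref{eq:mse}.

\begin{theorem}\label{th:compl}
Assume (C1)--(C4). If $\log N\lesssim J$, then
\begin{equation}\label{eq:mse}
\E\bigl[(\cE-\E f(X_T))^2\bigr]\lesssim
\frac1{J^4}+\frac1{J^2N_0}+\frac{JQ}{NN_0}+\frac J{Q^\kappa N_0}.
\end{equation}
As $\varepsilon\searrow0$, the least cost at which the right-hand side is
$O(\varepsilon^2)$ has order $\varepsilon^{-\frac{7\kappa+17}{4\kappa+4}}$.
This order is attained by
\begin{equation}\label{eq:param}
J\asymp\varepsilon^{-1/2},\qquad N\asymp\varepsilon^{-5/4},\qquad
Q\asymp N^{1/(\kappa+1)},\qquad N_0\asymp NQ.
\end{equation}
\end{theorem}

\section{Proofs}
\label{sec:proofs}

We use the higher order chain rule in the following form. Let
$G\colon\R^{d'}\to\R^d$ and $g\colon\R^d\to\R$ be of class~$C^K$. The
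\emph{jet} of $G$ at $x$ is the array $w$ with entries
$w^k_\gamma=D^\gamma G^k(x)$, where $1\le k\le d$ and
$1\le|\gamma|\le K$. The \emph{order} of a monomial
$w^{k_1}_{\gamma_1}\cdots w^{k_s}_{\gamma_s}$ is
$|\gamma_1|+\cdots+|\gamma_s|$. For $1\le|\alpha|\le K$,
\begin{equation}\label{eq:chain}
D^\alpha(g\circ G)(x)=\sum_{1\le|\beta|\le|\alpha|}
(D^\beta g)(G(x))\,P_{\alpha,\beta}(w),
\qquad P_{\alpha,e_k}(w)=w^k_\alpha,
\end{equation}
where the $P_{\alpha,\beta}$ are universal polynomials \emph{all of whose
monomials have order~$|\alpha|$}. This is clear for $|\alpha|=1$. A
further differentiation falls either on $(D^\beta g)(G)$, which raises
$|\beta|$ and creates a factor of order one, or on a factor $w^k_\gamma$,
which raises its order by one.

\subsection{Proof of Theorem~\ref{th:smooth}}
Put $p:=2\cdot K!$ and
\[
\Lambda(w):=\sum_{k=1}^d\sum_{1\le|\alpha|\le K}(w^k_\alpha)^{p/|\alpha|}.
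\]
All exponents are even integers, so
$|w^k_\alpha|\le\Lambda(w)^{|\alpha|/p}$. Consequently,
\begin{equation}\label{eq:mono}
|\pi(w)|\le\Lambda(w)^{r/p}\qquad\text{for every monomial $\pi$ of order }r.
\end{equation}

\emph{One step of the scheme.} Fix a point $x$ and an array~$w$. If a map
has value $x$ and jet $w$ at some point, let $\hat w$ be the jet there of
its image under $\Phi_\Delta(\cdot,\xi)$. Fix $k$ and $\alpha$, and write
$Z_\beta:=Z^k_\beta(x)$ and $Z:=Z_{e_k}$. By~\eqref{eq:chain},
\[
\hat w^k_\alpha=Z\,w^k_\alpha+\sum_{\beta\ne e_k}Z_\beta\,P_{\alpha,\beta}(w).
\]
Raise this to the power $n:=p/|\alpha|$. The result is
$Z^n(w^k_\alpha)^n$ plus a fixed linear combination of terms
\[
Z^{n-s}Z_{\beta_1}\cdots Z_{\beta_s}\,\pi(w),\qquad
1\le s\le n,\quad\beta_1,\ldots,\beta_s\ne e_k,
\]
where $\pi$ is a monomial of order $n|\alpha|=p$. By~\eqref{eq:mono},
$|\pi(w)|\le\Lambda(w)$. The random factor in front of $\pi(w)$ has mean
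$O(\Delta)$. For $s=1$ this is assumed in~\eqref{eq:hyp}, and for $s\ge2$
it follows from~\eqref{eq:hyp} because
\[
|Z^{n-s}Z_{\beta_1}|\cdot|Z_{\beta_2}\cdots Z_{\beta_s}|
\le Z^{2(n-s)}Z_{\beta_1}^2+\sum_{i=2}^sZ_{\beta_i}^{2(s-1)}.
\]
Moreover, $\E[Z^n]\le1+A_n\Delta$. Summing over $k$ and $\alpha$, we get
\begin{equation}\label{eq:lyap}
\E\Lambda(\hat w)\le(1+C\Delta)\,\Lambda(w)
\end{equation}
with a constant $C$ independent of $x$, $w$ and~$J$.

\emph{Iteration.} Let $w_{(l)}$ be the jet of $G_{l,j}$ at~$x$. Since
$G_{j,j}$ is the identity, $\Lambda(w_{(j)})=d$. Since $\xi_{l+1}$ is
independent of $(G_{l,j}(x),w_{(l)})$, inequality~\eqref{eq:lyap} applies
conditionally at each step and gives
\[
\E\Lambda(w_{(J)})\le(1+C\Delta)^{J-j}d\le e^{CT}d.
\]
Put $F:=f\circ G_{J,j}$. By \eqref{eq:chain}, \eqref{eq:mono} and
$2K\le p$,
\begin{equation}\label{eq:L2}
\E\bigl[|D^\alpha F(x)|^2\bigr]
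\lesssim\E\bigl[\Lambda(w_{(J)})^{2|\alpha|/p}\bigr]
\le1+e^{CT}d,\qquad1\le|\alpha|\le K.
\end{equation}

It remains to differentiate $q_j=\E F$ under the expectation.
By~\eqref{eq:L2}, the family $(D^\alpha F(x))_{x\in\R^d}$ is uniformly
integrable, so $\E D^\alpha F$ is continuous. The same bound allows us to
take expectations, by Fubini's theorem, in
\[
D^\gamma F(x+te_i)-D^\gamma F(x)=\int_0^tD^{\gamma+e_i}F(x+ue_i)\,du,
\qquad|\gamma|<K.
\]
Hence $q_j$ is of class $C^K$ with $D^\alpha q_j=\E D^\alpha F$, and
\eqref{eq:L2} gives the asserted bound.\qed

\subsection{Proof of Proposition~\ref{prop:repr}}
(i) Each $\xi^i$ is symmetric with variance~$1$, and it has fourth
moment~$3$ when it takes three values. So $H_0,H_1$ are orthonormal for
the two-point law, and $H_0,H_1,H_2$ are orthonormal for the three-point
law. By independence the $H_\nu(\xi)$ are orthonormal. They form a basis
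because there are as many of them as values of~$\xi$.

If $\|\gamma\|<\|\nu\|$, then $\gamma_i<\nu_i$ for some~$i$. The power
$u^{\gamma_i}$ is then a linear combination of $H_0,\ldots,H_{\nu_i-1}$,
so the $i$-th factor of
$\E[\xi^\gamma H_\nu(\xi)]=\prod_l\E[(\xi^l)^{\gamma_l}H_{\nu_l}(\xi^l)]$
vanishes.

(ii) Expand $q_j(\Phi_\Delta(x,\xi_j))$ in this basis and put
$x=X_{\Delta,(j-1)\Delta}$. As $a_{j,0}=q_{j-1}$, we get
\[
q_j(X_{\Delta,j\Delta})-q_{j-1}(X_{\Delta,(j-1)\Delta})
=\sum_{\nu\ne0}a_{j,\nu}(X_{\Delta,(j-1)\Delta})\,H_\nu(\xi_j).
\]
Now sum over $j$, using $q_J=f$ and $q_0(x_0)=\E f(X_{\Delta,T})$.\qed

\subsection{Proof of Theorem~\ref{th:main}}
In both cases the coefficients of the polynomials $c_r(x,\cdot)$ belong
to $C^K_b$, and the derivatives of $b_\Delta$ of orders $1,\ldots,K$ are
bounded uniformly in $\Delta\le T$. (In case~(b), the operators $\cL^i$
use up at most two derivatives.) Since $\xi$ is bounded and centred,
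\eqref{eq:form} gives, for $1\le|\alpha|\le K$,
\[
Z^k_\alpha(x)=\mathbf 1_{\{\alpha=e_k\}}+Y^k_\alpha,\qquad
|Y^k_\alpha|\lesssim\sqrt\Delta,\qquad|\E Y^k_\alpha|\lesssim\Delta.
\]
Thus every nonconstant monomial in the $Y^k_\alpha$ has mean $O(\Delta)$.
This implies~\eqref{eq:hyp}, so Theorem~\ref{th:smooth} applies.

Fix $\Delta$, $j$, $x$ and $\nu\ne0$, and let $n:=\min\{\|\nu\|,K\}$.
Define
\[
G_y(t):=x+\Delta\,b_\Delta(x)+\sum_{r=1}^3t^rc_r(x,y),\qquad
\psi_y(t):=q_j(G_y(t)).
\]
For $0\le t\le\sqrt T$, the derivatives of $G_\xi$ in $t$ are uniformly
bounded. Hence $|\psi_\xi^{(n)}(t)|\lesssim1$ by \eqref{eq:chain} and
Theorem~\ref{th:smooth}, and Taylor's formula yields
\begin{equation}\label{eq:taylor}
q_j(\Phi_\Delta(x,\xi))=\psi_\xi(\sqrt\Delta)
=\sum_{s=0}^{n-1}\frac{\Delta^{s/2}}{s!}\,\psi_\xi^{(s)}(0)
+O(\Delta^{n/2}).
\end{equation}
The point $G_y(0)$ does not depend on~$y$. By~\eqref{eq:graded},
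$G_y^{(r)}(0)$ is a polynomial in $y$ of weight at most~$r$. Therefore,
by~\eqref{eq:chain}, $\psi_y^{(s)}(0)$ is a polynomial in $y$ of weight at
most~$s$. Since $n-1<\|\nu\|$, Proposition~\ref{prop:repr}(i) shows that
the sum in~\eqref{eq:taylor} is orthogonal to~$H_\nu(\xi)$. Multiplying
\eqref{eq:taylor} by $H_\nu(\xi)$ and taking expectations
proves~\eqref{eq:coef}. Finally, by \eqref{eq:repr} and~\eqref{eq:pyth},
\[
\Var\bigl[f(X_{\Delta,T})-M^{<K}_{\Delta,T}\bigr]
=\sum_{j=1}^J\sum_{\|\nu\|\ge K}\|a_{j,\nu}\|_j^2
\lesssim J\Delta^K=T\Delta^{K-1},
\]
which is~\eqref{eq:var}.\qed

\subsection{Proof of Theorem~\ref{th:compl}}
We quote the following bound. Suppose that $a(u)=\E[Y\mid U=u]$ satisfies
$|a|\le L$ and that $\Var[Y\mid U]\le\Sigma$. Let $\tilde a$ be the least
squares estimate in $\Psi_Q$ from $N$ independent copies of $(U,Y)$,
clipped at~$\pm L$. Then, for a universal constant $c$ and the $L^2$-norm
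under the law of~$U$,
\[
\E\|\tilde a-a\|^2\le c\,\bigl(\Sigma+L^2(1+\log N)\bigr)\frac QN
+8\inf_{g\in\Psi_Q}\|g-a\|^2.
\]
This is established in the proof of \cite[Theorem~11.3]{GKKW}, as noted
in~\cite{BHU}; the theorem itself is printed with the factor
$\max\{\Sigma,L^2\}(1+\log N)$. In our case $L^2\lesssim\Delta$ and
$\Delta\log N\lesssim1$, so
$\E\|\tilde a_{j,\nu}-a_{j,\nu}\|_j^2\lesssim Q/N+Q^{-\kappa}$.

Given the training paths, $\cE$ has mean $\E f(X_{\Delta,T})$. By
\eqref{eq:repr} and~\eqref{eq:pyth}, its conditional variance is
\[
\frac1{N_0}\sum_{j=1}^J\Bigl(\sum_{\|\nu\|\ge3}\|a_{j,\nu}\|_j^2
+\sum_{0<\|\nu\|<3}\|\tilde a_{j,\nu}-a_{j,\nu}\|_j^2\Bigr).
\]
Taking expectations and using (C1) and (C4), we obtain~\eqref{eq:mse}.

If the right-hand side of~\eqref{eq:mse} is $O(\varepsilon^2)$, then
$J\gtrsim\varepsilon^{-1/2}$, $NN_0\gtrsim JQ\varepsilon^{-2}$ and
$N_0\gtrsim JQ^{-\kappa}\varepsilon^{-2}$. Hence
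\[
\cC\ge JQ\sqrt{NQN_0}\gtrsim Q^2\varepsilon^{-7/4}
\qquad\text{and}\qquad
\cC\ge JQN_0\gtrsim Q^{1-\kappa}\varepsilon^{-3}.
\]
Raise the first bound to the power $\kappa-1>0$ and multiply by the
square of the second. This eliminates $Q$ and gives
$\cC^{\kappa+1}\gtrsim\varepsilon^{-(7\kappa+17)/4}$.

Conversely, under~\eqref{eq:param} we have $\log N\lesssim J$. The first
term in~\eqref{eq:mse} has order $\varepsilon^2$, the second is
$O(\varepsilon^{9/4})$, and the last two have order
$J/N^2\asymp\varepsilon^2$. The cost is
$\cC\asymp JNQ^2\asymp\varepsilon^{-\frac{7\kappa+17}{4\kappa+4}}$.\qed

\end{document}
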